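# The Optimal Training Cost of Hierarchical Reinforcement Learning with Targeted Causal Interventions

Claude

*Autonomous unpublished manuscript*

## Abstract

In hierarchical reinforcement learning (HRL), the cost of training depends on which subgoals the agent chooses to explore. Khorasani et al. (2025) studied this cost on random acyclic subgoal structures with $n$ subgoals and edge probability $c\log n/(n-1)$. For $0<c<1$, they bounded the cost of targeted interventions by $O(n^{4/3+2c/3}\log n)$. Under the same hypotheses, we prove the bound $O(n^{2c}\log n)$, with a sharp leading constant. We then determine the optimal cost over all strategies, for every $c>0$, when each subgoal is of AND type with probability $q$. For $0<q<1$ and $qc<1$, the optimum is asymptotic to a constant times $n^{2qc}\log n$. It is quadratic exactly when $qc>1$. A linear-time rule that knows the subgoal structure attains these rates. Knowing only which subgoals are ancestors of the final goal does not suffice.

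## 1. Introduction

An agent facing a long task with sparse rewards must usually master several subgoals before it sees any reward. Some subgoals require all of their prerequisites (AND subgoals), and others require only one (OR subgoals). Many are irrelevant to the task, and exploring them wastes interactions with the environment.

Khorasani et al. (2025) quantified this waste in their framework of Hierarchical Reinforcement Learning via Causality (HRC). Their main result, Theorem 7.4, compares random selection of subgoals with targeted selection. On semi-Erdős–Rényi graphs with parameter $0<c<1$, it gives the bounds $\Omega(n^2)$ and $O(n^{4/3+2c/3}\log n)$, respectively.

That theorem has no lower bound for targeted selection, and its proof charges the agent for every ancestor of the final goal. An ancestor, however, need not be necessary. If a tool can be made of stone or of iron, both materials are ancestors of the tool, but only one is needed.

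In this paper, we determine the cost of targeted selection and the best cost that any strategy can achieve. Our contributions, stated in Section 6, are the following:

- We lower the exponent $4/3+2c/3$ to $2c$ under the same hypotheses, and show that the new bound is sharp, including its constant.
- For random subgoal types, we determine the order of the optimal cost for all $c>0$ and $q\in[0,1]$. Outside boundary cases, we also find the leading constant. The rule in Section 5 attains these rates.
- We show that a strategy whose advance knowledge of the edges is limited to the set of ancestors cannot beat the exponent $2c$.

For example, take $c=q=1/2$. The earlier bound is $O(n^{5/3}\log n)$. The best cost with knowledge of the ancestors is $\Theta(n\log n)$, and the optimal cost is $\Theta(\sqrt n\log n)$.

## 2. Related Work

**Causal hierarchical reinforcement learning:** Hu et al. (2022) used causal discovery to build subgoal hierarchies, and Zhao et al. (2026) considered delayed causal effects. Our model and cost function are those of Khorasani et al. (2025). We know of no later improvement of their cost bounds.

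**Random acyclic graphs:** The semi-Erdős–Rényi graph is the model of Barak and Erdős (1984). Simon et al. (1993) found the distribution of the number of descendants of its first vertex. Pittel and Tungol (2001) analyzed the phase transition of this number at $c=1$. Our Lemma C.1 adapts this known birth-process analysis by a thinning factor $q$. The Poisson tree limit that we use is also known (see Foss et al., 2023). These works concern reachability, whereas our problem involves optimizing over the choices at OR subgoals and over the order of interventions.

**Planning in AND/OR graphs:** The sum/min recursion in Section 5 goes back to additive AND/OR graphs (Martelli and Montanari, 1973) and the additive heuristic (Bonet and Geffner, 2001). Keyder and Geffner (2008) extracted plans from it. Such plans can be suboptimal because the recursion ignores shared prerequisites. Our contribution is the average-case analysis.

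## 3. Problem Statement and Notations

The subgoals are the elements of $[n]=\{1,\dots,n\}$, and $n$ is the final goal. The *subgoal structure* is a directed acyclic graph $G$ on $[n]$, with edges going from smaller to larger indices. Each subgoal has type AND or OR.

We write $PA(v)$ and $CH(v)$ for the parents and children of $v$. A *root* has no parents. The set $An(v)$ consists of $v$ and its ancestors, and $\mathcal A=An(n)$. The maximum out-degree is $\Delta$.

**Definition 3.1 (Run).** A set $I$ *unlocks* $v$ if $v$ is a root, or $v$ is AND and $PA(v)\subseteq I$, or $v$ is OR and $PA(v)\cap I\ne\emptyset$. A *run* is a sequence of distinct subgoals $v_1,\dots,v_K=n$ in which each $v_k$ is unlocked by $I_{k-1}=\{v_1,\dots,v_{k-1}\}$.

In HRC, $I_k$ is the intervention set, and the unlocked subgoals outside $I_k$ form the controllable set. A *strategy* selects the next subgoal from the controllable set.

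**Definition 3.2 (Semi-Erdős–Rényi graph, random types).** Fix $c>0$ and put
$$L=c\log n,\qquad p=L/(n-1).$$
In $G(n,p)$, each edge $i\to j$ with $i<j$ is present independently with probability $p$. Under *random types*, each subgoal is AND with probability $q$, independently of the graph and of the other types.

Logarithms are natural, and "whp" means with probability tending to one. The symbols $o_P$ and $O_P$ denote orders in probability. Throughout, $W$ is an exponential variable of mean one.

## 4. Formulating the Cost

We adopt Assumptions 7.1 and 7.3 of Khorasani et al. (2025). By the first, unlocked subgoals are detected and trained without error, so an execution of HRC is a run. By the second, each segment of a trajectory takes $w$ system probes in expectation.

Each iteration collects $T$ trajectories for intervention sampling, and $T'$ more for each newly unlocked subgoal. Let $N_k$ be the number of subgoals unlocked by $I_k$ but not by $I_{k-1}$. Summing their transition cost along a run gives
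$$\mathrm{Cost}=w\sum_{k=1}^K(k+1)(T+T'N_k). \tag{1}$$
As in their formulation, pre-training the roots is not charged. The numbers $w,T,T'>0$ are fixed, and implicit constants may depend on them and on $c,q$. We write $\mathrm{OPT}$ for the minimum of (1) over all runs.

If $u(v)$ is the step at which $v$ becomes unlocked, then
$$\mathrm{Cost}=\tfrac12wTK(K+3)+wT'\sum_v\bigl(u(v)+1\bigr), \tag{2}$$
where the sum is over the non-roots unlocked during the run. In particular,
$$\tfrac12wTK^2\le \mathrm{Cost}\le \min\bigl\{w(T+T'\Delta)K(K+1),\ w(T+T')n(n+1)\bigr\}. \tag{3}$$

## 5. Subgoal Discovery with a Planned Strategy

The baseline $\mathrm{HRC_b}$ selects a uniformly random controllable subgoal. A *targeted* strategy, denoted $\mathrm{HRC_h}$, selects only members of $\mathcal A$. This is the property that Khorasani et al. draw from their Assumption 7.2 and use to prove their upper bounds.

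A strategy is *ancestor-informed* if its choices depend only on the types, the set $\mathcal A$, the controllable sets seen so far, the child sets of the subgoals already selected, and independent randomness. Selecting a random controllable member of $\mathcal A$ is both targeted and ancestor-informed.

To do better, we use the edges. A *plan* is a set containing $n$, all parents of each AND member, and at least one parent of each non-root OR member. A plan listed in increasing order is a run. We build two plans backwards from $n$.

**First Parent Rule.** At each OR subgoal, keep the parent of smallest index. Call the resulting plan $P^f$.

**Additive Rule.** Put $h(v)=1$ for a root, and otherwise
$$h(v)=\begin{cases}1+\sum_{i\in PA(v)}h(i),& v\text{ is AND},\\ 1+\min_{i\in PA(v)}h(i),& v\text{ is OR}.\end{cases}$$
At each OR subgoal, keep a parent minimizing $h$. Call the resulting plan $P^a$. By induction, the same construction started from $v$ gives at most $h(v)$ subgoals.

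The *planned strategy* $\mathrm{HRC_p}$ evaluates (1) for these two runs and executes the cheaper one. The number of arithmetic operations is linear in the size of $G$.

## 6. Cost Analysis

All proofs are in the appendices. The first theorem uses the same hypotheses as the earlier bound.

**Theorem 6.1.** *Let $G=G(n,p)$ with $0<c<1$.*

*(a) For every assignment of types, even one depending on $G$, every targeted strategy satisfies*
$$\mathbb E\,\mathrm{Cost}\le w(T+T'L)(n^{2c}+n^c)+2wT'(1+\sqrt L)\,n^{2c}=(1+o(1))\,wT'c\,n^{2c}\log n .$$

*(b) If the members of $\mathcal A$ are AND and all other subgoals are OR, then $\mathbb E\,\mathrm{OPT}\ge(1-o(1))\,wT'c\,n^{2c}\log n$.*

*(c) Under random types with $0<q<1$, every ancestor-informed strategy has expected cost $\Omega(n^{2c}\log n)$.*

Part (a) improves the earlier bound by a factor of order $n^{4(1-c)/3}$.

The next theorem involves a constant defined by a random tree. Start with a vertex at position $x\ge0$. Recursively and independently, give each vertex at position $y$ parents at the points of a unit-rate Poisson process on $[0,y]$. The resulting tree $\mathcal T_x$ has mean size $e^x$. Give it random types, and let $H_x$ be the value of $h$ at the starting vertex. For $0<q<1$, define
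$$M(x)=\int_0^x\mathbb EH_y\,dy,\qquad \alpha_q=\lim_{x\to\infty}e^{-qx}M(x).$$
Lemma C.5 shows that the limit exists and that $2/(q(1+q))\le\alpha_q\le e^{1-q}/q$.

**Theorem 6.2.** *Fix $c>0$ and $q\in[0,1]$, and give $G(n,p)$ random types. The expected cost of $\mathrm{HRC_b}$ is $\Theta(n^2)$. Both $\mathbb E\,\mathrm{OPT}$ and the expected cost of $\mathrm{HRC_p}$ are given by Table 1. Moreover, if $0<q<1$ and $qc<1$, then*
$$\frac{\mathrm{OPT}}{Ln^{2qc}}\xrightarrow{d}\tfrac12wT'(1-q)\alpha_q^2\,\xi W^2,$$
*where $\xi$ is Bernoulli$(q)$ and independent of $W$. The cost of $\mathrm{HRC_p}$ has the same limit law.*

**Table 1.** The optimal expected training cost.

| Regime | Cost |
|---|---|
| $q=0$ | $\Theta(\log n)$ |
| $0<q<1,\ qc<1$ | $(1+o(1))\,wT'q(1-q)\alpha_q^2\,c\,n^{2qc}\log n$ |
| $q=1,\ c<1$ | $\Theta(n^{2c})$ |
| $0<q<1,\ qc=1$ | $\Theta(n^2/\log n)$ |
| $q=c=1$ | $\Theta\bigl((n\log\log n/\log n)^2\bigr)$ |
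| $qc>1$ | $(1+o(1))\,\frac q2\,w(T+qT')\bigl(1-\frac1{qc}\bigr)^2n^2$ |

Thus some strategy beats the expected cost of random exploration by an unbounded factor if and only if $qc\le1$.

The strategy $\mathrm{HRC_p}$ uses the true edges and types, which is more information than Theorem 6.1(a) needs. By Theorem 6.1(c), knowing the ancestors and types alone cannot give the exponent $2qc$.

For completeness, we also settle the tree case.

**Proposition 6.3.** *Let $G$ be a complete $b$-ary tree of depth $D\ge1$, with $b\ge2$, whose final goal is a leaf. Every targeted strategy is optimal and costs*
$$\tfrac12wT(D+1)(D+4)+\tfrac12wT'bD(D+3)=\Theta(b\log_b^2n).$$
*The expected cost of $\mathrm{HRC_b}$ is $\Theta(n^2)$, uniformly in $b$.*

The bound $\Omega(n^2b)$ stated by Khorasani et al. for $\mathrm{HRC_b}$ should therefore be read with $b$ fixed.

## 7. Conclusion

We determined the training cost of HRC on random subgoal structures. For $0<c,q<1$, the exponent of the cost is $2$ for random selection, $2c$ with knowledge of the ancestors, and $2qc$ with knowledge of the structure. The leading constants in the four boundary rows of Table 1 remain open, as does the effect of errors in causal discovery.

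## References

- Barak, A. B. and Erdős, P. On the maximal number of strongly independent vertices in a random acyclic directed graph. *SIAM J. Algebraic Discrete Methods*, 1984.
- Bonet, B. and Geffner, H. Planning as heuristic search. *Artificial Intelligence*, 2001.
- Foss, S., Konstantopoulos, T., Mallein, B., and Ramassamy, S. Last passage percolation and limit theorems in Barak–Erdős directed random graphs and related models. arXiv:2312.02884, 2023.
- Hu, X. et al. Causality-driven hierarchical structure discovery for reinforcement learning. *NeurIPS*, 2022.
- Keyder, E. and Geffner, H. Heuristics for planning with action costs revisited. *ECAI*, 2008.
- Khorasani, S., Salehkaleybar, S., Kiyavash, N., and Grossglauser, M. Hierarchical reinforcement learning with targeted causal interventions. *ICML*, 2025. arXiv:2507.04373.
- Martelli, A. and Montanari, U. Additive AND/OR graphs. *IJCAI*, 1973.
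- Pittel, B. and Tungol, R. A phase transition phenomenon in a random directed acyclic graph. *Random Structures & Algorithms*, 2001.
- Simon, K., Crippa, D., and Collenberg, F. On the distribution of the transitive closure in a random acyclic digraph. *ESA*, 1993.
- Zhao, C. et al. Delay-empowered causal hierarchical reinforcement learning. arXiv:2605.12261, 2026.

## A. Analysis for the Tree

Every run contains the path from the root to the goal. The vertex of this path at depth $d$ is selected at step $d+1$ or later, and it unlocks $b$ children if $d<D$. A targeted strategy selects exactly this path. It is therefore optimal, and (1) gives its cost.

Now continue $\mathrm{HRC_b}$ until all subgoals have been selected. By symmetry, the rank of the goal among the $b^D\ge n/2$ leaves is uniform. Hence $\mathbb EK^2\ge n^2/12$, and (3) completes the proof of Proposition 6.3. ∎

## B. Analysis for Random Graph

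We use the lemmas of Appendix C, whose proofs do not depend on the results of this appendix. We first fix some terminology. The subgraph induced on $[m]$ is denoted by $G[m]$.

**The core.** The *core* $\mathcal C$ is the smallest set containing $n$ and all AND parents of its members. It does not depend on the type of $n$. If $n$ is AND, every run contains $\mathcal C$ and all parents of its members. Put $Z(m)=|\mathcal C\cap(m,n]|$. For $q=1$ the core is $\mathcal A$, so Lemma C.1 with $q=1$ describes $\mathcal A$ whatever the actual types are.

**Fresh parent sets.** The parent sets of different subgoals are independent. After some have been revealed adaptively, the others keep their original joint law. We call those *fresh*.

Suppose that $U$ and $O$ are determined by the revealed information, that $\max U<\min O$, and that the members of $O$ have fresh parent sets. Each member of $U$ then has $\mathrm{Bin}(|O|,p)$ children in $O$. The inequalities of Chebyshev and Markov give:

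> **(F)** If $|O|=(\eta+o_P(1))n$ and $\varepsilon>0$ is fixed, all but $o_P(|U|)$ members of $U$ have between $(\eta-\varepsilon)L$ and $(\eta+\varepsilon)L$ children in $O$.

**Overlaps.** In a run, $\omega_k$ is the number of children of $v_k$ that have a parent in $I_{k-1}$.

### B.1. The baseline

The upper bound is (3). For the lower bound, give each subgoal an independent mean-one exponential clock, started when the subgoal is unlocked. Selecting subgoals when their clocks ring produces $\mathrm{HRC_b}$. Continue until all clocks have rung.

Suppose $q<1$. Each $j\le1/p$ is, independently and with probability bounded below, a root with clock at most $1$. Whp there are $\Omega(1/p)$ such roots. Given them, each $j\in(1/p,n)$ is, independently and with probability bounded below, an OR child of one of them with clock at most $1$. So whp $\Omega(n)$ subgoals are selected by time $2$. The goal's own clock exceeds $2$ with probability $e^{-2}$.

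Suppose $q=1$. The order of the subgoals other than $n$ is independent of $PA(n)$. Whp the goal has a parent in the last half of this order.

In both cases $\mathbb EK^2=\Omega(n^2)$, and (3) applies. ∎

### B.2. Proof of Theorem 6.1

**(a)** Let $a=|\mathcal A|$ and $d_v=|CH(v)\setminus\mathcal A|$. A targeted run has $K\le a$ and unlocks at most $a$ members of $\mathcal A$. For any types, therefore,
$$\mathrm{Cost}\le w(T+T'L)\frac{a(a+3)}2+wT'(a+1)\Bigl(a+\sum_{v\in\mathcal A}(d_v-L)_+\Bigr).$$
Reveal $\mathcal A$ through the parent sets of its members. The other parent sets are fresh, so each $d_v$ is conditionally binomial with mean at most $L$. Hence the conditional mean of $(d_v-L)_+$ is at most $\sqrt L$. Lemma C.1(a) gives $\mathbb Ea\le n^c$ and $\mathbb Ea(a+1)\le2n^{2c}$, and the bound follows.

**(b)** Fix a small $\varepsilon>0$. By Lemma C.1(a), $|\mathcal A\cap(\varepsilon n,n]|=o_P(n^c)$. Apply (F) with $U=\mathcal A\cap[1,\varepsilon n]$ and $O=(\varepsilon n,n]\setminus\mathcal A$. It shows that $a-o_P(n^c)$ members of $\mathcal A$ have at least $(1-2\varepsilon)L$ OR children.

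Every run contains $\mathcal A$, so Lemma C.4 gives
$$\mathrm{OPT}\ge\tfrac12(1-2\varepsilon)wT'L\bigl(a^2-o_P(n^{2c})\bigr).$$
By Lemma C.1(b), $a/n^c\xrightarrow{d}W$. Apply Fatou's lemma with $\mathbb EW^2=2$, and let $\varepsilon\to0$.

**(c)** Let $m=\lfloor1/p\rfloor$, let $J$ be the set of isolated vertices of $G[m]$, and put $Q=J\cap\mathcal A$. All members of $J$ are roots of $G$.

One given vertex of $[m]$ lies in $J$ with probability $(1-p)^{m-1}$, and two do so with probability $(1-p)^{2m-3}$. Hence $|J|=(e^{-1}+o_P(1))/p$. Given $J$ and $z=|\mathcal A\cap(m,n]|$, the size of $Q$ is $\mathrm{Bin}(|J|,1-(1-p)^z)$. By Lemma C.1(b), $|Q|/n^c\xrightarrow{d}e^{-2}W$.

The probability that $n$ is AND and has a parent in $J$ tends to $q(1-e^{-1/e})>0$. So for a small fixed $\eta>0$, the event
$$\mathcal E=\{n\text{ is AND},\ PA(n)\cap Q\neq\emptyset,\ |Q|\ge\eta n^c\}$$
has probability bounded below.

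Condition on the types, on $Q$, on all edges not leaving $Q$, and on the multiset $\{CH(v):v\in Q\}$. These data determine $\mathcal E$. Permuting the child sets among the members of $Q$ preserves the number of edges and the sets $J$, $\mathcal A$ and $Q$. Thus the child sets are assigned to $Q$ by a uniformly random bijection.

The observations of the strategy depend on this bijection only through its values at subgoals already selected. Indeed, all in-degrees are fixed by the conditioning, and whether a subgoal is unlocked depends only on its type, its in-degree and its number of selected parents. The strategy therefore meets the child sets in uniformly random order, where we extend the order arbitrarily after the run ends.

On $\mathcal E$, mark one child set containing $n$. The run must meet it. So with conditional probability at least $1/2$, the run contains at least $|Q|/2$ members of $Q$.

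Finally, drop this conditioning. The set $Q$ is determined by the parent sets of $\mathcal A\cup[m]$. Apply (F) with $O$ the set of OR subgoals in $(m,n]\setminus\mathcal A$. All but $o_P(n^c)$ members of $Q$ have at least $(1-q)L/2$ OR children. By Lemma C.4, the cost is $\Omega(Ln^{2c})$ with probability bounded below. ∎

### B.3. Proof of Theorem 6.2 for $0<q<1$ and $qc<1$

Put $s=n^{qc}$. If $n$ is OR, Lemma C.2(b) gives $|P^a|=O_P(1)$. By (3) and Lemma C.3(a), the cost of $P^a$ is then $O_P(L)=o_P(Ls^2)$. Until the last step, we condition on $n$ being AND.

Fix a large $X$ and a small $\varepsilon>0$, and put $m=\lfloor X/p\rfloor$. Let $B$ be the set of subgoals in $[m]$ that have a child in $\mathcal C\cap(m,n]$. Define
$$U=\bigcup_{v\in B}An(v),\qquad Y=\sum_{v\in B}h(v).$$

**Subgoals that every run must select.** Given $\mathcal C\cap(m,n]$, each member of $[m]$ lies in $B$ with probability $\theta=1-(1-p)^{Z(m)}$. These events are independent of one another and of the typed graph $G[m]$. By Lemma C.1(b), in probability, $\theta\to0$ and $\theta/p\sim Z(m)\to\infty$. Applying Lemma C.5 conditionally gives
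$$Y/s\xrightarrow{d}e^{-qX}M(X)\,W,\qquad |U|=O_P(s). \tag{4}$$
Every run contains $B$. By the same lemma, every run contains at least $Y-o_P(s)$ members of $U$.

Call a subgoal *typical* if its number of OR children is within $\varepsilon L$ of $(1-q)L$. Given the types, $U$ is determined by the parent sets of $[m]\cup(\mathcal C\cap(m,n])$. The OR subgoals in $(m,n]$ therefore have fresh parent sets. By (F), together with Lemma C.3(b) for children in $[m]$, all but $o_P(s)$ members of $U$ are typical. Hence
$$\text{every run contains at least }Y-o_P(s)\text{ typical subgoals}. \tag{5}$$
The error term does not depend on the run.

**Lower bound.** By (5) and Lemma C.4,
$$\mathrm{OPT}\ge\tfrac12wT'(1-q-\varepsilon)L\bigl(Y^2-o_P(s^2)\bigr). \tag{6}$$

**Upper bound.** Let $F$ be the set of OR subgoals in $(m,n)$ with a child in $\mathcal C$. Every parent of a member of $\mathcal C\cap(m,n]$ lies in that set, in $F$, or in $B$. Consequently
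$$K:=|P^a|\le Y+R,\qquad R:=Z(m)+\sum_{j\in F}h(j).$$
The event that $j$ has a child in $\mathcal C$ has probability at most $p\,\mathbb EZ(j)$. It is independent of the type of $j$ and of $h(j)$ jointly. Lemmas C.1(a) and C.2(b) thus give
$$\mathbb ER\le e^{q(L-pm)}+O(1)\sum_{j>m}pe^{q(L-pj)}\le Ce^{-qX}s, \tag{7}$$
where $C$ does not depend on $X$.

In particular, $K=O_P(s)$. By Lemma C.3(c), only $O_P(s/L)$ steps of this run have $\omega_k>\varepsilon L$.

An AND subgoal unlocked at step $k$ either is counted by $\omega_k$ or has $v_k$ as its only parent. So by (5) and Lemma C.3(b), all but $R+o_P(s)$ steps have $N_k\le(1-q+3\varepsilon)L$. Whp the remaining steps have $N_k\le C_0L$, by Lemma C.3(a). Therefore
$$\mathrm{Cost}(P^a)\le\tfrac12wT'(1-q+3\varepsilon)L(Y+R)^2+wT'C_0L(Y+R)R+o_P(Ls^2). \tag{8}$$

**Passing to the limit.** Let $V$ be either $\mathrm{OPT}$ or the cost of $\mathrm{HRC_p}$, so that $\mathrm{OPT}\le V\le\mathrm{Cost}(P^a)$. The limit laws in (4) are tight uniformly in $X$, and $\varepsilon$ is arbitrary. Hence (6)–(8) imply that, for every $\eta>0$,
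$$\lim_{X\to\infty}\limsup_{n\to\infty}\mathbb P\left(\left|\frac V{Ls^2}-\frac{wT'(1-q)Y^2}{2s^2}\right|>\eta\right)=0.$$
By (4), $V/(Ls^2)$ converges in distribution to $\frac12wT'(1-q)\alpha_q^2W^2$. Removing the conditioning on the type of $n$ gives the stated limit law.

On $\{\Delta\le C_0L\}$ we have $V=O(L|P^f|^2)$. By Lemma C.2(a), $V/(Ls^2)$ restricted to this event has a bounded moment of order $3/2$. The complement contributes $O(1)$ to $\mathbb EV$, by (3) and Lemma C.3(a). So the means converge, and $\mathbb E\,\xi W^2=2q$ gives the entry in Table 1. ∎

### B.4. Proof of Theorem 6.2 for $qc>1$

Put $\beta=1-1/(qc)$. If $n$ is OR, the cost is $O_P(L)$, as in B.3. By (3) and bounded convergence, it suffices to show that, given that $n$ is AND, both costs equal
$$\tfrac12w(T+qT')\beta^2n^2+o_P(n^2).$$

Fix $\varepsilon>0$ and put $t=\lceil\varepsilon n\rceil$. The number of AND subgoals in $[j]$ is $qj+o_P(n)$, uniformly in $j$. Also, except with probability at most $4^ne^{-pt^2}=o(1)$,
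$$\text{any two }t\text{-sets }S,S'\text{ with }\max S<\min S'\text{ are joined by an edge}. \tag{9}$$
Applying (9) to a subset of $[k+t]\setminus I_k$ shows that, in any run and for any $k$,
$$I_k\text{ unlocks fewer than }t\text{ AND subgoals of index above }k+t. \tag{10}$$

**Lower bound.** By Lemma C.1(d), every run contains all but $o_P(n)$ of the subgoals below $\beta n$. Thus $K\ge\beta n-o_P(n)$, and at least $q\beta n-o_P(n)$ AND subgoals are eventually unlocked. By (10), whp at most $qk+3\varepsilon n$ of them are unlocked by step $k$. Hence, whp,
$$\sum_vu(v)=\sum_{k\ge0}|\{v:u(v)>k\}|\ge\sum_{0\le k\le\beta n}(q\beta n-qk-4\varepsilon n)\ge\tfrac12q\beta^2n^2-O(\varepsilon n^2).$$

**Upper bound.** Consider the run of $P^f$. Lemma C.2(a) gives $\mathbb E|P^f\cap((\beta+\varepsilon)n,n]|=O(n^{1-qc\varepsilon})$. So $K\le(\beta+2\varepsilon)n$ whp.

The run is increasing, so $u(v)\le v_{u(v)}<v$. By (10) with $k=K$, the AND subgoals contribute at most
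$$\sum_{v\le K+t,\ v\text{ AND}}v+tn\le\tfrac12q\beta^2n^2+O(\varepsilon n^2)$$
to the sum in (2).

If $u(v)>t$, then $v>v_t$. If $v$ is also OR, it has no parent in $I_t$. By (9), there are fewer than $t$ such OR subgoals. So the OR subgoals contribute $O(\varepsilon n^2)$ in total.

Substitute these bounds into (2) and let $\varepsilon\to0$. ∎

### B.5. Proof of Theorem 6.2 in the boundary cases

We first bound the cost of $P^f$. Reveal the types and parent sets of its members only, and put $K=|P^f|$. There are three contributions to the sum in (2).

- At most $K$ members of $P^f$ are unlocked.
- The $i$-th smallest non-member is an unlocked AND non-root with conditional probability at most $Kp(1-p)^{i-1}$. Indeed, it needs a parent in $P^f$ and none among the smaller non-members. These probabilities sum to at most $K$.
- A non-member is OR and unlocked at step $k$ with conditional probability at most $(1-q)p(1-p)^{k-1}$, because the run is increasing.

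It follows that
$$\mathbb E\,\mathrm{Cost}(P^f)\le w(T+2T')\,\mathbb EK(K+1)+wT'(1-q)\,n(1+1/p). \tag{11}$$

**Case $q=1$, $c<1$.** Here $P^f=\mathcal A$, and every run contains $\mathcal A$. Lemma C.1(a) and (b) give $\mathbb E|\mathcal A|^2=\Theta(n^{2c})$. Apply (3) and (11).

**Case $qc=1$.** Take $m=\lceil2\log L/(qp)\rceil$. By Lemma C.2(a), $K\le m+K'$, where $K'\le n$ and $\mathbb EK'\le en/L^2$. Hence
$$\mathbb EK^2\le2m^2+2n\,\mathbb EK'=O\bigl((n\log L/L)^2\bigr),$$
and (11) gives both upper bounds.

For the lower bounds, suppose that $n$ is AND. By Lemma C.1(c), $|\mathcal C|\ge(\log L)/(2p)$ whp. With (3), this settles $q=1$.

Let $q<1$. Since $\mathbb EZ(n/2)=O(\sqrt n)$, whp at least $1/p$ core members have index at most $n/2$. The OR subgoals above $n/2$ have fresh parent sets, so each independently has a parent in the core with probability at least $1-e^{-1}$. Whp, therefore, every run unlocks $\Omega(n)$ non-roots. The $i$-th of these is unlocked no earlier than step $i/\Delta$. By (2) and Lemma C.3(a), the cost is $\Omega(n^2/L)$ whp.

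**Case $q=0$.** The upper bound follows from (3) and Lemmas C.2(c) and C.3(a).

A run with $K>\sqrt L$ costs $\Omega(L)$. Any other run contains a path with at most $\sqrt L$ edges from a root $r$ to $n$. The expected number of paths of such lengths ending at $n$ is at most $\sum_{\ell\le\sqrt L}L^\ell=e^{o(L)}$.

Condition on the presence of one such path, starting at $r$. If $r>n/2$, then $r$ is a root with probability $e^{-\Omega(L)}$. If $r\le n/2$, then $r$ has fewer than $L/4$ children with probability $e^{-\Omega(L)}$, by the Chernoff bound. So whp every run with $K\le\sqrt L$ contains a root with at least $L/4$ children. All of them are unlocked, and the cost is again $\Omega(L)$. ∎

## C. Auxiliary Lemmas

**Lemma C.1 (Growth of the core).** *Let $q>0$.*

*(a) For integers $0\le m<n$, $\mathbb EZ(m)\le e^{q(L-pm)}$ and $\mathbb E[Z(m)(Z(m)+1)]\le2e^{2q(L-pm)}$.*

*(b) If $qc<1$ and $X\ge0$ is fixed, then $e^{-q(L-X)}Z(\lfloor X/p\rfloor)\xrightarrow{d}W$.*

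*(c) If $qc=1$, then $|\mathcal C|\ge(\log L)/(2p)$ whp.*

*(d) If $qc>1$, all but $o_P(n)$ subgoals below $\beta n$, where $\beta=1-1/(qc)$, have a child in $\mathcal C$.*

*Proof.* Scan the subgoals $n-1,n-2,\dots$ in turn. When $z$ core members have been found, the next subgoal joins with probability $r_z=q(1-(1-p)^z)\le qpz$. Each step multiplies the means of $z$ and $z(z+1)$ by at most $1+qp$ and $1+2qp$, respectively. This proves (a).

Let $\tau_k$ be a sum of independent geometric variables with success probabilities $r_1,\dots,r_k$. Then $\mathbb P(Z(m)>k)=\mathbb P(\tau_k\le n-1-m)$.

For (b), fix $y>0$ and take $k=\lfloor ye^{q(L-X)}\rfloor$, so that $pk\to0$. Write the $i$-th geometric variable as $\lceil E_i/\lambda_i\rceil$, with $E_i$ standard exponential and $\lambda_i=-\log(1-r_i)$. Uniformly for $i\le k$, we have $1/\lambda_i=1/(qpi)+O(1)$. Thus
$$qp\,\tau_k=\sum_{i\le k}E_i/i+o_P(1).$$
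By Rényi's representation, the sum is distributed as the maximum of $k$ independent standard exponentials. The required probability is therefore $(1-e^{-q(L-X)+o(1)})^k+o(1)\to e^{-y}$.

For (c) and (d), the inequality $1/r_i\le(1+1/(pi))/q$ gives, for $k\le n$,
$$\mathbb E\tau_k\le\frac{pk+1+\log k}{qp},\qquad \operatorname{Var}\tau_k=O(p^{-2}).$$
If $qc=1$, take $k=\lfloor(\log L)/(2p)\rfloor$. Since $n-1=(\log n)/(qp)$, we get $\mathbb E\tau_k\le n-1-(\frac12-o(1))(\log L)/(qp)$. Chebyshev's inequality proves (c).

If $qc>1$, take $k=\lfloor n/\sqrt L\rfloor$. Then $\tau_k\le n/(qc)+o_P(n)$, so $Z((\beta-\varepsilon)n)>k$ whp for each fixed $\varepsilon>0$. On this event, a subgoal below $(\beta-\varepsilon)n$ has no child in the core with conditional probability at most $e^{-pk}=o(1)$. This proves (d). ∎

**Lemma C.2 (Sizes of the plans).**

*(a) If $q>0$, then $\mathbb E|P^f\cap(m,n]|\le e\cdot e^{q(L-pm)}$ for integers $0\le m<n$, and $\mathbb E|P^f|^3=O(e^{3qL})$.*

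*(b) $\mathbb Eh(j)\le e^{1-q+qp(j-1)}$. If $q<1$, then $\mathbb E[h(j)\mid j\text{ is OR}]=O(1)$, uniformly in $j$.*

*(c) If $q=0$, then $\mathbb E|P^f|^2=O(1)$.*

*Proof.* Call a parent $i$ of $j$ *chosen* if $j$ is AND or $i=\min PA(j)$. For $i<j$, the probability that $i$ is a chosen parent of $j$ is
$$\pi_i=qp+(1-q)p(1-p)^{i-1}.$$
Summing the geometric series gives
$$\prod_{i<k<j}(1+\pi_k)\le e^{1-q+qp(j-i-1)}. \tag{12}$$

(a) The expected number of chains of chosen parents that start at $n$ and stay above $m$ is $\prod_{m<k<n}(1+\pi_k)$. This proves the first bound.

Consider the branching process in which an individual labelled $j$ has as offspring an independent copy of the set of chosen parents of $j$. Let $S_j$ be its total size when started from $j$, and put $\mu_r(j)=\mathbb ES_j^r$. Using the actual chosen parents at the first occurrence of each label gives a coupling with $|P^f|\le S_n$.

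We show that $\mu_r(j)=O(e^{rqpj})$ for $r=1,2,3$. The case $r=1$ is (12). For $r\ge2$, expand $S_j^r=(1+\sum_{i<j}\chi_iS_i')^r$. Here $\chi_i$ indicates that $i$ is chosen, and the $S_i'$ are independent copies of the $S_i$. The terms $\chi_i(S_i')^r$ contribute $\sum_{i<j}\pi_i\mu_r(i)$.

Any $\ell$ distinct indices are all chosen with probability at most $p^\ell$. So each remaining group of terms is bounded by a constant times a product of factors $p\sum_{i<j}\mu_d(i)$, whose orders $d$ are less than $r$ and sum to at most $r$. By induction on $r$,
$$\mu_r(j)\le Ce^{rqpj}+\sum_{i<j}\pi_i\mu_r(i).$$
Iterating this inequality and using (12) and $\pi_i\le p$ gives
$$\mu_r(j)\le Ce^{rqpj}+eC\sum_{i<j}p\,e^{rqpi}e^{qp(j-i)}=O(e^{rqpj}).$$

(b) The value $h(j)$ is at most one plus the sum of $h$ over the chosen parents of $j$. Those parents are independent of the typed graph $G[j-1]$. Thus $\mathbb Eh(j)\le1+\sum_{i<j}\pi_i\mathbb Eh(i)$, and (12) gives the first bound. Consequently, for $q<1$,
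$$\mathbb E[h(j)\mid j\text{ is OR}]\le1+e\sum_{i\ge1}pe^{-(1-q)p(i-1)}=O(1).$$

(c) Here $P^f$ is a path. The probability that $j$ or its first parent is a root is
$$(1-p)^{j-1}+\sum_{i<j}p(1-p)^{2(i-1)}\ge\sum_{i\ge1}p(1-p)^{2(i-1)}\ge\tfrac12.$$
Each step of the path reveals a fresh parent set, so its length has a geometric tail. ∎

**Lemma C.3 (Degrees and overlaps).** *Fix $X,\varepsilon,\delta>0$.*

*(a) There is $C_0=C_0(c)$ such that $\mathbb P(\Delta>C_0L)\le n^{-2}$.*

*(b) Whp every subgoal has at most $\varepsilon L$ children of index at most $X/p$, and is the only parent of at most $\varepsilon L$ subgoals.*

*(c) Whp, for all types, every run with $K\le n^{1-\delta}$ satisfies $\sum_k\omega_k\le4K/\delta$.*

*Proof.* We use the Chernoff bound in the following form: a sum of independent indicators with mean at most $\mu$ is at least $t$ with probability at most $(e\mu/t)^t$.

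A union bound gives (a). For a fixed subgoal, the two counts in (b) are such sums, with means at most $X$ and $\sum_{j\ge2}p(1-p)^{j-2}=1$. Each exceeds $\varepsilon L$ with probability smaller than any power of $1/n$. This gives (b).

For (c), note that
$$\sum_k\omega_k=\sum_{v\in S}|CH(v)|-\Bigl|\bigcup_{v\in S}CH(v)\Bigr|,\qquad S=I_K.$$
Fix any set $S$ of size $s\le n^{1-\delta}$. Reveal its child sets one at a time, stopping if one has size above $C_0L$. At most $s^2C_0L$ of the potential edges examined end at a child found earlier. So for large $n$, the probability that $\Delta\le C_0L$ and the right-hand side exceeds $4s/\delta$ is at most
$$\bigl(e\delta sC_0Lp/4\bigr)^{4s/\delta}\le n^{-2s}.$$
Sum over the at most $n^s$ sets of each size $s\ge1$, and use (a). ∎

**Lemma C.4 (Cost of many OR children).** *Fix $\delta,\eta>0$. Whp the following holds for all types, all runs and all $s\le n^{1-\delta}$. If the run contains $s$ subgoals with at least $\eta L$ OR children each, then its cost is at least $(1-o(1))\,wT'\eta Ls^2/2$, with a uniform $o(1)$.*

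*Proof.* If $K>sL^{2/3}$, the claim follows from (3). Otherwise, Lemma C.3(c) with $\delta/2$ gives $\sum_k\omega_k=O(sL^{2/3})$. So only $O(sL^{-1/6})$ steps have $\omega_k>L^{5/6}$.

Every OR child of $v_k$ not counted by $\omega_k$ is newly unlocked at step $k$. Hence $(1-o(1))s$ steps have $N_k\ge\eta L-L^{5/6}$. The weights $k+1$ of any $t$ distinct steps sum to at least $t^2/2$, and (1) gives the claim. ∎

The last lemma shows that a run gains almost nothing by sharing prerequisites among a sparse random set of low-index subgoals.

**Lemma C.5 (Additivity).** *Let $0<q<1$, fix $X>0$, and put $m=\lfloor X/p\rfloor$. Let $B$ contain each member of $[m]$ independently with probability $\theta$, independently of the typed graph $G[m]$. Suppose that $\theta\to0$ and $\theta/p\to\infty$. Put $U=\bigcup_{v\in B}An(v)$ and $Y=\sum_{v\in B}h(v)$.*

*(a) $Y=(M(X)+o_P(1))\,\theta/p$ and $\mathbb E|U|=O(\theta/p)$.*

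*(b) Every run containing $B$ contains at least $Y-o_P(\theta/p)$ members of $U$, with an error term independent of the run.*

*(c) The function $e^{-qx}M(x)$ increases to a limit $\alpha_q\in[2/(q(1+q)),\,e^{1-q}/q]$.*

*Proof.* (a) Counting paths gives $\mathbb E|An(v)|\le(1+p)^m\le e^X$ for $v\le m$. This bounds $\mathbb E|U|$.

For $j\le m$, the inequality $h(j)\le1+\sum_{i\in PA(j)}h(i)$ and Cauchy–Schwarz give
$$\mathbb Eh(j)^2\le2+2(1+X)\,p\sum_{i<j}\mathbb Eh(i)^2,\qquad\text{so}\qquad\mathbb Eh(j)^2\le2e^{2X(1+X)}. \tag{13}$$

Take two independent uniform members of $[m]$. Reveal their ancestors one parent set at a time, placing subgoal $i$ at position $pi$. Each parent set converges in law to a unit-rate Poisson process below the current position. The limiting trees are almost surely finite and have distinct positions, so whp no subgoal is met twice. Thus the two typed ancestor graphs converge jointly in law to $\mathcal T_x$ and $\mathcal T_{x'}$, taken independently, with $x,x'$ independent and uniform on $[0,X]$.

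For each fixed $t$, the first two moments now show that
$$p\sum_{j\le m}\min(h(j),t)\longrightarrow\int_0^X\mathbb E\min(H_x,t)\,dx\quad\text{in probability}.$$
By (13), removing the truncation changes the left side by $O(1/t)$ in mean. Hence
$$p\sum_{j\le m}h(j)\longrightarrow M(X)\quad\text{in probability}. \tag{14}$$
Given the typed graph, $Y$ has mean $\theta\sum_{j\le m}h(j)$ and variance at most $\theta\sum_{j\le m}h(j)^2=O_P(\theta/p)$. Chebyshev's inequality proves (a).

(b) Call $v\in B$ *clean* if $An(v)$ induces a tree and is disjoint from $An(v')$ for every other $v'\in B$. If $An(v)$ induces a tree, induction on that tree shows that any run containing $v$ contains at least $h(v)$ of its vertices. A run containing $B$ therefore contains at least $\sum_{v\text{ clean}}h(v)$ members of $U$.

If $An(v')$ meets $An(v)$, then $v'$ ends a path, possibly of length zero, whose only vertex in $An(v)$ is its first. Reveal $An(v)$. The other parent sets are fresh, so the conditional expected number of such paths in $[m]$ is at most $|An(v)|e^X$. Hence, given $v\in B$, disjointness fails with probability at most $\theta e^{2X}=o(1)$.

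By the convergence in (a), the tree condition fails with probability $o(1)$ on average over $v\in[m]$. Cauchy–Schwarz and (13) now give
$$\mathbb E\sum_{v\in B\text{ not clean}}h(v)=o(\theta m),$$
which proves (b).

(c) In $\mathcal T_x$, the sum of $h$ over the parents of the starting vertex has mean $M(x)$. The minimum, taken as zero if there are no parents, has mean at least $1-e^{-x}$. Therefore, almost everywhere,
$$\bigl(e^{-qx}M(x)\bigr)'=e^{-qx}\bigl(\mathbb EH_x-qM(x)\bigr)\ge e^{-qx}\bigl(1+(1-q)(1-e^{-x})\bigr).$$
The right side is positive and has integral $2/(q(1+q))$ over $[0,\infty)$. Finally, (14), Fatou's lemma and Lemma C.2(b) give $M(X)\le e^{1-q}e^{qX}/q$ for every $X$. ∎
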